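\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\rec}{{\rm rec}\,}

\begin{document}

\title{\bf A lifting theorem for piecewise polyhedral monotone operators and their proximal mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of the proximal point algorithm (PPA) covers every maximal monotone operator whose graph is a finite union of polyhedra. Solvers for its subproblems, however, often start from a convex quadratic program or a monotone linear complementarity problem (LCP). In this paper, we determine exactly which of these operators are projections of monotone LCPs, with no symmetry or boundedness assumption. There are two obstructions, and both occur in the plane. Both vanish for strictly monotone operators, so every PPA subproblem is a monotone LCP in additional variables. We also prove that every piecewise affine strict contraction is a finite product of reflections and nonexpansive affine maps, and that every piecewise affine proximal mapping equals $B\,\Pi_C(B^T\cdot)$ for a polyhedron $C$. Finally, every strictly convex or differentiable piecewise linear-quadratic squared norm is an exclusive lasso regularizer minimized under linear equations.
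\end{abstract}

\section{Introduction}

Piecewise polyhedral structure lies behind the fast convergence of the proximal point algorithm (PPA) \cite{rock76} on many models. An operator $T:\R^n\rightrightarrows\R^n$ is \emph{piecewise polyhedral} if its graph is a finite union of polyhedra. Subdifferentials of convex piecewise linear-quadratic (PLQ) functions are of this kind, as are the nonsymmetric operators of the associated saddle point problems \cite{rw}. Robinson's error bound \cite{robinson} holds for the whole class.

Computation usually asks for more. A typical case is the exclusive lasso regularizer
\[
\Delta^{\mathcal G}(x):=\sum_{g\in\mathcal G}\|x_g\|_1^2,
\]
where $\mathcal G$ is a partition of the indices. Lin, Sun, Toh and Yuan \cite{lsty} establish an error bound for all PLQ regularizers. To implement the PPA, they then find a quadratic programming (QP) reformulation of this particular proximal mapping, from which they obtain a closed form and the HS-Jacobian of Han and Sun \cite{hansun}. Likewise, the interior point framework of \cite{abp} assumes that the penalty is given by a QP. One would like to know whether such reformulations always exist. For a general operator, the question takes the following form.

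\begin{definition}\label{def:lift}
A \emph{monotone lifting} of $T$ consists of a polyhedron $C\subseteq\R^n\times\R^k$, a vector $c$ and a matrix $M$ with $M+M^T\succeq0$ such that
\begin{equation}\label{eq:lift}
s\in T(x)\quad\Longleftrightarrow\quad (s,0)\in M(x,y)+c+N_C(x,y)\ \text{ for some }y\in\R^k,
\end{equation}
where $N_C$ is the normal cone mapping.
\end{definition}

With multipliers for $C$ added to $y$, the right side of \eqref{eq:lift} is a monotone mixed linear complementarity problem (LCP). It matters that $s$ enters as the variable dual to $x$. Because of this, the formulation remains monotone when a loss function, a constraint or a proximal term in $x$ is added.

Li, Rockafellar and Sun \cite{lrs} recently showed that projection preserves the class of piecewise polyhedral maximal monotone operators without relative interior conditions. Our question is the converse one: how much of this class is generated from monotone LCPs? Earlier representation results do not keep the monotone pairing. Eaves and Lemke \cite{el} convert piecewise linear systems into general LCPs. Hempel, Goulart and Lygeros \cite{hgl} realize piecewise affine maps through parametric programs with the argument in the constraints. Cui, Chang, Hong and Pang \cite{cchp} give an algebraic representation of PLQ functions that does not certify convexity.

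In this paper, we answer the question completely. The main outside tool is the theorem of Zalgaller \cite{zalgaller} and Krat \cite{krat} on piecewise linear isometries. Our contributions are the following.
\begin{enumerate}
\item We give necessary and sufficient conditions for a piecewise polyhedral maximal monotone operator to have a monotone lifting (Theorem \ref{thm:main}). They hold whenever $T$ or $T^{-1}$ is strictly monotone, and hence for every subproblem of the preconditioned PPA (Theorem \ref{thm:strict} and Corollary \ref{cor:ppa}).
\item We show that every piecewise affine strict contraction is exactly a finite product of reflections and nonexpansive affine maps (Theorem \ref{thm:product}).
\item For subdifferentials, we show that the lifting can be taken to be a convex QP (Theorem \ref{thm:qp}). The proximal mapping of \emph{every} convex PLQ function then comes from a projection onto a polyhedron (Theorem \ref{thm:prox}). Moreover, the exclusive lasso generates all strictly convex or differentiable PLQ squared norms (Theorem \ref{thm:el}).
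\end{enumerate}
These are exact existence theorems. We do not bound the size of the representations.

Section \ref{sec:lift} proves the lifting theorem, and Section \ref{sec:product} treats products of reflections. Section \ref{sec:prox} deals with subdifferentials, and Section \ref{sec:ex} gives operators with no lifting. Three technical proofs are placed in the appendices.

\vspace{0.3cm}
\noindent\textbf{Notations and preliminaries:} Polyhedra are closed and convex, $\rec P$ is the recession cone of $P$, and $\Pi_P$ is the Euclidean projection onto $P$. A single-valued map is \emph{piecewise affine} (PA) if its graph is a finite union of polyhedra. Such a map is continuous, and on a convex domain its Lipschitz constant is at most the largest one of its pieces. A \emph{conic set} is a finite union of polyhedral cones. A map is \emph{piecewise linear} (PL) if its graph is a conic set. Finitely many polyhedral cones can always be refined by a simplicial fan.

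For a nonempty polyhedron $P$, let $\hat P:=\{(tz,t)\mid z\in P,\ t>0\}\cup(\rec P\times\{0\})$. This is a polyhedral cone, and affine maps on $P$ extend linearly to it. If $g$ is PA and Lipschitz, the extensions of its pieces form a PL map $\hat g$, because $\hat g(d,0)=\lim_{v\to\infty}g(z+vd)/v$ does not depend on $z$.

Throughout, $T$ is piecewise polyhedral and maximal monotone, with graph $G$. For $z=(x,s)$ and $z'=(x',s')$ we write
\[
q(z):=\ip{x}{s},\qquad [z,z']:=\ip{x}{s'}+\ip{x'}{s}.
\]
By Minty's theorem \cite[Chapter 12]{rw}, a monotone operator is maximal if and only if $z\mapsto x+s$ maps its graph onto $\R^n$. On $G$ this map is a bijection with a PA inverse, so every PA map on $G$ is Lipschitz.

\section{Monotone liftings of piecewise polyhedral operators}\label{sec:lift}

We first turn the question into one about sums of squares. We then solve that problem by gluing the pieces of $G$.

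\subsection{Liftings and sums of squares}

\begin{proposition}\label{prop:sos}
$T$ has a monotone lifting if and only if there are PA maps $\varphi:G\to\R^N$ and $r:G\to\R$ with
\begin{equation}\label{eq:sos}
q(z)=\|\varphi(z)\|^2+r(z),\qquad\forall z\in G.
\end{equation}
Moreover, \eqref{eq:sos} implies
\begin{equation}\label{eq:short}
\|\varphi(z)-\varphi(z')\|^2\le q(z-z'),\qquad\forall z,z'\in G,
\end{equation}
with equality on every polyhedron on which $\varphi$ and $r$ are affine.
\end{proposition}

\begin{proof}
Suppose \eqref{eq:lift} holds. For a solution put $u=(x,y)$, $\nu=(s,0)-Mu-c\in N_C(u)$ and $\varphi=((M+M^T)/2)^{1/2}u$. Any two solutions satisfy
\[
q(z-z')=\|\varphi-\varphi'\|^2+\ip{u-u'}{\nu-\nu'}.
\]
The last term is nonnegative, so $z$ determines $\varphi$. The graph of $N_C$ is a finite union of products of a face with its normal cone, and the last term vanishes on each product. Hence $\varphi$ and $q-\|\varphi\|^2$ are PA.

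Conversely, assume \eqref{eq:sos}. Second differences give equality in \eqref{eq:short} on each piece. Thus the PA map $x+s\mapsto(x-s,2\varphi(z))$ on $\R^n$ is isometric on each piece. It is therefore nonexpansive, which is \eqref{eq:short}. It follows that
\[
\tfrac12\big(q(z-z')-\|\varphi(z)-\varphi(z')\|^2\big)=\tfrac12\big(r(z)+r(z')-[z,z']\big)+\ip{\varphi(z)}{\varphi(z')}
\]
is nonnegative, and is zero when $z$ and $z'$ lie in one piece.

Write the graph of $(\varphi,r)$ as a finite union of polyhedra $P$, and list generators $(x_i,s_i,\varphi_i,b_i,t_i)$ of all the cones $\hat P$. Collect them in matrices $X,S,\Phi$ and vectors $b,t$. By homogeneity and continuity,
\[
E:=\tfrac12(bt^T+tb^T-X^TS-S^TX)+\Phi^T\Phi
\]
has nonnegative entries, and $E_{ij}=0$ when $i$ and $j$ come from the same cone. Define
\[
C=\{(x,\lambda)\mid x=X\lambda,\ \lambda\ge0,\ t^T\lambda=1\},\qquad M_0=\Phi^T\Phi+\tfrac12(X^TS-S^TX),
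\]
and let $M={\rm Diag}(0,M_0)$ and $c=(0,b/2)$. Then $M+M^T\succeq0$.

Each $z\in G$ equals $(X\lambda,S\lambda)$ for some $\lambda\ge0$ with $t^T\lambda=1$ that is supported on the generators of one cone. For this $\lambda$ we have $E\lambda\ge0$, $\lambda^TE\lambda=0$ and
\[
M_0\lambda+b/2=X^Ts-\tfrac12(b^T\lambda)t+E\lambda .
\]
This says that $(s,0)\in M(x,\lambda)+c+N_C(x,\lambda)$. The right side of \eqref{eq:lift} therefore defines a monotone extension of $T$. By maximality, it equals $T$.
\end{proof}

\subsection{Gluing piecewise quadratic forms}

The next result is due to Zalgaller \cite{zalgaller} in low dimensions and to Krat \cite{krat} in general. A stronger form, due to Akopyan, is stated in \cite[Theorem 2.6]{minemyer}.

\begin{theorem}[Zalgaller, Krat]\label{thm:zk}
Suppose that each simplex of a finite simplicial complex carries a nondegenerate Euclidean metric, and that these metrics agree on common faces. Then there is a map from the complex into some $\R^N$ that is affine and isometric on each simplex of a finite subdivision.
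\end{theorem}

A function $Q$ on a conic set $S$ is \emph{piecewise positive definite} if $S$ is covered by finitely many polyhedral cones, on each of which $Q$ agrees with a quadratic form that is positive definite on the span of the cone. A \emph{finite gluing} of $S$ is an equivalence relation whose classes are finite and whose graph is a conic set. A \emph{cocycle} is a PL function $c$ on this graph with $c(a,a')+c(a',a'')=c(a,a'')$. The following proposition is proved in Appendix \ref{app:quot}.

\begin{proposition}\label{prop:quot}
Given a finite gluing of $S$ and a cocycle $c$, there are PL maps $\pi:S\to\R^N$ and $\chi:S\to\R$ such that the fibers of $\pi$ are exactly the classes and $c(a,a')=\chi(a)-\chi(a')$.
\end{proposition}

\begin{proposition}\label{prop:glue}
Let $Q$ be piecewise positive definite on $S$ and constant on the classes of a finite gluing, which may be trivial. Then $Q=\|\Phi\|^2$ for a PL map $\Phi$ that is constant on the classes.
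\end{proposition}

\begin{proof}
Take $\pi$ from Proposition \ref{prop:quot}. Since its fibers are finite, $\pi$ is injective on the span of any convex cone on which it is linear. So $Q$ descends to a piecewise positive definite function on $\pi(S)$. Refine its pieces by a simplicial fan, and truncate each cone to the simplex spanned by $0$ and the unit generators. The function $Q$ gives these simplices compatible Euclidean metrics. Apply Theorem \ref{thm:zk}, and translate so that $0$ is mapped to $0$. Near $0$ the resulting map is positively homogeneous and has squared norm $Q$. Extend it homogeneously from there and compose with $\pi$.
\end{proof}

\subsection{The lifting theorem}

Fix any cover of $G$ by nonempty polyhedra $P_1,\dots,P_m\subseteq G$, and points $z_i\in P_i$. By monotonicity, $q$ is positive semidefinite on the subspace $V_i$ parallel to $P_i$.

\begin{definition}
Two points $\zeta=(z,t)$ and $\zeta'=(z',t')$ of the same cone $\hat P_i$ form a \emph{link} if $t=t'$ and $q(z'-z)=0$. The \emph{weight} of this link is $[z_i,z'-z]$. A \emph{chain} is a finite sequence of consecutive links, each with its own index $i$.
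\end{definition}

The vector $z'-z$ lies in the kernel of $q$ on $V_i$, so the weight does not depend on the choice of $z_i$. For $t>0$ the weight is $(q(z')-q(z))/t$, so its sum around a closed chain is zero. Chains with $t=0$ describe $T$ at infinity.

\begin{theorem}\label{thm:main}
$T$ has a monotone lifting if and only if both of the following hold.
\begin{itemize}
\item[{\rm(C1)}] There is an integer $L$ such that any two points joined by a chain are joined by a chain of at most $L$ links.
\item[{\rm(C2)}] Every closed chain with $t=0$ has total weight zero.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.} Take $\varphi,r$ from Proposition \ref{prop:sos}. For a link with $t>0$, \eqref{eq:short} gives $\hat\varphi(\zeta)=\hat\varphi(\zeta')$. By \eqref{eq:sos}, its weight is then $\hat r(\zeta')-\hat r(\zeta)$. For a link with $t=0$, apply these two facts to the link from $(z_i+vz,1)$ to $(z_i+vz',1)$, divide by $v$ and let $v\to\infty$. Both facts therefore hold for all links, and (C2) follows.

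Now split the $P_i$ into a total of $m'$ polyhedra $P'$ on which $\varphi$ and $r$ are affine. Along a chain, $\hat\varphi$ and $t$ are constant. By the equality case of \eqref{eq:short}, any two points of the chain in one cone $\hat P'$ form a link. A shortest chain thus has at most $2m'$ points, which gives (C1).

\emph{Sufficiency.} Choose linear maps $L_i$ with $\|L_i\delta\|^2=q(\delta)$ for $\delta\in V_i$. Then $r_i(z):=q(z)-\|L_iz\|^2$ is affine on $P_i$, and
\begin{equation}\label{eq:local}
q(z)=\|L_iz\|^2+t\,\hat r_i(z,t)\quad\text{on }\hat P_i .
\end{equation}
Put $\ell_i(z,t)=(L_iz,t)$. Two points $\zeta,\zeta'\in\hat P_i$ form a link exactly when $\ell_i\zeta=\ell_i\zeta'$. In that case, differentiating $r_i$ at $z_i$ shows that the weight is $\hat r_i(\zeta')-\hat r_i(\zeta)$.

Place the cones $\ell_i(\hat P_i)$ in mutually orthogonal spaces, and let $S$ be their union. For $\zeta\in\hat P_i\cap\hat P_j$, call the passage from $\ell_i\zeta$ to $\ell_j\zeta$ a \emph{move}, with cost $\hat r_i(\zeta)-\hat r_j(\zeta)$. For fixed $i,j$ the moves form an injective linear map on a polyhedral cone, because $\ell_i$ and $\ell_j$ have the same fibers on $\hat P_i\cap\hat P_j$.

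The points $\zeta$ used in consecutive moves form a chain, and every chain gives a sequence of moves. By (C1), two points of $S$ joined by moves are joined by boundedly many moves. Hence the moves generate a finite gluing of $S$. The cost of a closed sequence of moves is the weight of the corresponding closed chain. This is zero, automatically if $t>0$ and by (C2) if $t=0$. So the cost of passing from $a$ to $a'$ is a well-defined number $c(a,a')$. Its graph is a projection of a conic set, so $c$ is a cocycle.

Take $\chi$ from Proposition \ref{prop:quot}. The functions $\hat r_i-\chi\circ\ell_i$ then agree on overlaps. On each cone $\ell_i(\hat P_i)$ define
\[
Q(y,t):=\|y\|^2+t\chi(y,t)+\kappa t^2 .
\]
For large $\kappa$ this function is piecewise positive definite. By \eqref{eq:local},
\[
Q(\ell_i\zeta)=q(z)-t\big(\hat r_i(\zeta)-\chi(\ell_i\zeta)\big)+\kappa t^2,
\]
which does not depend on $i$. Proposition \ref{prop:glue} gives $Q=\|\Phi\|^2$ with $\Phi$ constant on classes. Then $\varphi(z):=\Phi(\ell_i(z,1))$, $z\in P_i$, is a well-defined PA map on $G$, and $q-\|\varphi\|^2$ is PA. Proposition \ref{prop:sos} completes the proof.
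\end{proof}

\subsection{Strictly monotone operators and the PPA subproblems}

\begin{theorem}\label{thm:strict}
If $T$ or $T^{-1}$ is strictly monotone, then $T$ has a monotone lifting.
\end{theorem}

\begin{proof}
Conditions (C1) and (C2) are symmetric in $x$ and $s$, so let $T$ be strictly monotone. A vector $\delta\in V_i$ then has $q(\delta)=0$ exactly when its $x$-component is zero. Thus $x$ and $t$ are constant along a chain, and any two of its points in one $\hat P_i$ form a link. This proves (C1).

For (C2), consider the chains with $t=0$ and a fixed $x$-component $d$. Write $z_i=(x_i,s_i)$, and let
\[
Y_i=\{e\mid(d,e)\in\rec P_i\},\qquad Y=\textstyle\bigcup_iY_i .
\]
A link from $e$ to $e'$ in $Y_i$ has weight $\ip{x_i}{e'-e}$. The set $\bigcup_i\rec P_i$ is monotone, by passing to the limit. Its image under $x+s$ is $\R^n$, since the images of the $P_i$ cover $\R^n$. It is therefore maximal monotone, and so $Y$ is convex. Comparing $z_i+v(d,e)$ with $z_j+v(d,e')$ as $v\to\infty$ gives
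\begin{equation}\label{eq:wmon}
\ip{x_i-x_j}{e-e'}\ge0,\qquad\forall e\in Y_i,\ e'\in Y_j .
\end{equation}

We finish with a local-to-global argument known from mechanism design \cite{ak,sy}. Call a function $g$ on a relatively open subset of $Y$ a potential if $g-\ip{x_i}{\cdot}$ is locally constant on each $Y_i$. Two potentials differ by a locally constant function. Given $e_0\in Y$, put $g(e)=\max\{\ip{x_j}{e-e_0}\mid e_0\in Y_j\}$. By \eqref{eq:wmon}, $g(e)=\ip{x_i}{e-e_0}$ on every $Y_i$ that contains $e_0$, so $g$ is a potential near $e_0$. Since $Y$ is convex, hence simply connected, the local potentials can be joined into a potential on $Y$. Every weight is an increment of this potential, and (C2) follows.
\end{proof}

The preconditioned PPA \cite{lst,lsty} solves the subproblems
\begin{equation}\label{eq:ppa}
0\in T(x)+\sigma_k^{-1}\mathcal M_k(x-x^k),\qquad \mathcal M_k\succeq\lambda_{\min}I\succ0 .
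\end{equation}

\begin{corollary}\label{cor:ppa}
For every $T$, the operator in \eqref{eq:ppa} has a monotone lifting. If $\sigma_k\le\sigma_\infty<\infty$ for all $k$, then one polyhedron $C$ serves for all iterations.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:strict}. For the second, let $\varepsilon=\lambda_{\min}/\sigma_\infty$ and take a lifting $(C,c,M)$ of $T+\varepsilon I$. Add $\sigma_k^{-1}\mathcal M_k-\varepsilon I\succeq0$ to the leading block of $M$, and add $-\sigma_k^{-1}\mathcal M_kx^k$ to the leading block of $c$.
\end{proof}

\section{Closed forms for piecewise affine contractions}\label{sec:product}

A lifting evaluates a resolvent by solving an LCP. We now give an explicit formula in which the Lipschitz bound is visible. Let
\[
\mathcal R(y_1,y_2,\dots,y_k):=(|y_1|,y_2,\dots,y_k).
\]
This is the reflection $2\Pi_H-I$ for the half-space $H=\{y_1\ge0\}$. A \emph{reflection product} is a finite composition of copies of $\mathcal R$ and of nonexpansive affine maps between Euclidean spaces of any dimensions.

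\begin{theorem}\label{thm:product}
Every PA map $W:\R^n\to\R^m$ with Lipschitz constant less than $1$ is a reflection product.
\end{theorem}

\begin{proof}
Choose $\rho$ strictly between the Lipschitz constant and $1$, and put $U(x,t)=(\rho x,\kappa t)$. For large $\kappa$, the function $\|U\zeta\|^2-\|\hat W(\zeta)\|^2$ is piecewise positive definite on $\R^n\times\R_+$. By Proposition \ref{prop:glue} it equals $\|\Phi\|^2$ for a PL map $\Phi$. The map $\Psi=(\hat W,\Phi)$ satisfies $\|\Psi(\zeta)\|=\|U\zeta\|$. Hence $\Psi\circ U^{-1}$ is isometric on each piece, and so it is nonexpansive.

Take a simplicial fan on whose cones $\Psi$ is linear, with generators $v_1,\dots,v_k$. Let $\lambda(x)\in\R^k_+$ be the coordinates of $(x,1)$ in this fan. The numbers
\[
E_{ij}:=\ip{\Psi(v_i)}{\Psi(v_j)}-\ip{Uv_i}{Uv_j}
\]
are nonnegative, and they vanish when $v_i$ and $v_j$ lie in one cone. Thus $E_{ij}>0$ implies $\lambda_i\lambda_j\equiv0$, that is,
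\begin{equation}\label{eq:excl}
|\lambda_i(x)-\lambda_j(x)|=\lambda_i(x)+\lambda_j(x),\qquad\forall x\in\R^n .
\end{equation}

Call a matrix $B\succeq0$ \emph{attainable} if $x\mapsto A\lambda(x)$ is a reflection product for some $A$ with $A^TA=B$. In that case $A'\lambda(\cdot)$ is a reflection product whenever $A'^TA'\preceq B$, since $A'$ is $A$ followed by a nonexpansive linear map.

Let $B_0=(\ip{Uv_i}{Uv_j})_{ij}+\varepsilon I$. We claim that $B_0$ is attainable for small $\varepsilon>0$. By the max-min representation of PA functions \cite{ovch}, $\lambda$ is a composition of affine maps and copies of $\mathcal R$. As $\mathcal R$ is positively homogeneous, rescaling the factors shows that $x'\mapsto\sqrt\varepsilon\,\lambda(x'/\sqrt{1-\rho^2})$ is a reflection product for small $\varepsilon$. Apply it to the last block of the isometry $x\mapsto(\rho x,\kappa,\sqrt{1-\rho^2}\,x)$. The result is $(U(x,1),\sqrt\varepsilon\,\lambda(x))$, which proves the claim.

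Next suppose that $B$ is attainable, $E_{ij}>0$, and $B^-:=B-\frac\beta2(e_i-e_j)(e_i-e_j)^T\succeq0$ for some $\beta>0$. Then
\[
x\mapsto\big(\sqrt{\beta/2}\,(\lambda_i-\lambda_j),\ (B^-)^{1/2}\lambda\big)
\]
is a reflection product. Applying $\mathcal R$ and using \eqref{eq:excl}, we see that
\[
B^-+\tfrac\beta2(e_i+e_j)(e_i+e_j)^T=B+\beta(e_ie_j^T+e_je_i^T)
\]
is attainable.

Starting from $B_0$, run $p$ times through the pairs $i<j$ with $E_{ij}>0$, using $\beta=E_{ij}/p$. All intermediate matrices lie within $O(1/p)$ of the segment from $B_0$ to $B_0+E$, on which every matrix is $\succeq\varepsilon I$. For large $p$ every step is therefore allowed, and
\[
B_0+E=(\ip{\Psi(v_i)}{\Psi(v_j)})_{ij}+\varepsilon I
\]
is attainable. Hence $\Psi(\cdot,1)$ is a reflection product, and so is its first block $W$.
\end{proof}

\begin{remark}
The reflected resolvent $2(I+\sigma T)^{-1}-I$ is PA and nonexpansive. For every $\rho>1$ it is thus $\rho$ times a reflection product. Section \ref{sec:ex} shows that $\rho=1$ is not always possible. In rotated coordinates, $\mathcal R$ sorts a pair of entries, so reflection products are sorting networks with spectral norm constraints, of the kind studied in \cite{alg}. That work concerns approximation on compact sets, whereas Theorem \ref{thm:product} is an identity on all of $\R^n$.
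\end{remark}

\section{Proximal mappings and the exclusive lasso regularizer}\label{sec:prox}

In this section, $f$ is a proper convex PLQ function and $T=\partial f$. Then $f^*$ is PLQ, and $G$ projects onto the polyhedra $\dom f$ and $\dom f^*$ \cite[10.21, 11.14, 12.30]{rw}. The matrix built in Proposition \ref{prop:sos} need not be symmetric even in this case. To obtain a QP, we have to fold $\varphi$ further.

\subsection{From a monotone LCP to a convex QP}

Integrating the subgradient along a segment $[z,z']\subseteq G$ gives
\begin{equation}\label{eq:seg}
f(x')-f(x)-\ip{s}{x'-x}=\tfrac12q(z'-z).
\end{equation}
Hence $2f-q$ is PA on $G$. By \eqref{eq:short}, a map $\varphi$ as in \eqref{eq:sos} is a function of $x$ alone, and also a function of $s$ alone. So \eqref{eq:sos} is equivalent to
\begin{equation}\label{eq:fsos}
f=\tfrac12\|\varphi\|^2+\psi\ \text{ on }\dom f,\qquad\varphi,\psi\text{ PA}.
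\end{equation}
In this case $f^*=\frac12\|\varphi^\circ\|^2+\psi^\circ$ for PA maps $\varphi^\circ,\psi^\circ$, where $\varphi^\circ(s)=\varphi(x)$ on $G$. On $\dom f\times\dom f^*$ define
\begin{align*}
D(x,s)&:=f(x)+f^*(s)-\ip xs,\qquad h(x,s):=\varphi(x)-\varphi^\circ(s),\\
E(x,s)&:=D-\tfrac12\|h\|^2=\psi(x)+\psi^\circ(s)-\ip xs+\ip{\varphi(x)}{\varphi^\circ(s)}.
\end{align*}
Let $(\bar x,\bar s)\in G$ satisfy $\bar x+\bar s=x+s$. Adding the subgradient inequalities for $f$ at $\bar x$ and for $f^*$ at $\bar s$ gives Carlier's inequality \cite{carlier}:
\begin{equation}\label{eq:carlier}
D(x,s)\ge\|x-\bar x\|^2=\|s-\bar s\|^2 .
\end{equation}
Since $h$ is Lipschitz and vanishes on $G$, there is $\theta\in(0,1)$ with
\begin{equation}\label{eq:slack}
(1-\theta)\|h\|^2\le D,\qquad\text{and hence}\qquad E+\tfrac\theta2\|h\|^2\ge\tfrac12D\ge0 .
\end{equation}

We need a homogeneous form of this estimate. For $\xi=(x,t)$ and $\eta=(s,t')$ put
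\[
\hat E(\xi,\eta):=t'\hat\psi(\xi)+t\hat\psi^\circ(\eta)-\ip xs+\ip{\hat\varphi(\xi)}{\hat\varphi^\circ(\eta)}.
\]
The next proposition is proved in Appendix \ref{app:hom}.

\begin{proposition}\label{prop:hom}
There is $\kappa>0$ such that $-\hat E(\xi,\eta)\le\frac\theta2\|(\hat\varphi(\xi),\kappa t)-(\hat\varphi^\circ(\eta),\kappa t')\|^2$ for all $\xi\in\widehat{\dom f}$ and $\eta\in\widehat{\dom f^*}$.
\end{proposition}

Adapting the terminology of \cite{ls}, we call a PL map $F$ on a Euclidean space $V$ a \emph{folding} if $\|Fu\|=\|u\|$ for all $u$. Its values may lie in any Euclidean space. A folding is nonexpansive, so
\[
\Gamma_F(u,v):=\ip{Fu}{Fv}-\ip uv\ge0 .
\]
The next proposition, proved in Appendix \ref{app:fold}, shows how large this gain can be made.

\begin{proposition}\label{prop:fold}
Let $\theta\in(0,1)$. For finitely many $j$, let $K_j,K_j'$ be polyhedral cones, $U_j,U_j'$ linear maps into $V$, and $H_j$ a bilinear form with
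\[
H_j(\xi,\eta)\le\tfrac\theta2\|U_j\xi-U_j'\eta\|^2\quad\text{on }K_j\times K_j'.
\]
Then there is a folding $F$ of $V$ such that $\Gamma_F(U_j\xi,U_j'\eta)\ge H_j(\xi,\eta)$ on $K_j\times K_j'$ for every $j$.
\end{proposition}

\begin{theorem}\label{thm:qp}
The operator $\partial f$ has a monotone lifting if and only if
\begin{equation}\label{eq:qp}
f(x)=\min_{y,\tau}\Big\{\tfrac12\|y\|^2+\tau\ \Big|\ (x,y,\tau)\in C\Big\}
\end{equation}
for some polyhedron $C$. If \eqref{eq:fsos} holds with $\psi$ constant, then $\tau$ can be taken constant on $C$.
\end{theorem}

\begin{proof}
The optimality conditions of \eqref{eq:qp} form a monotone lifting. Conversely, a lifting gives \eqref{eq:fsos}. By Proposition \ref{prop:hom}, we can apply Proposition \ref{prop:fold} to the bilinear pieces of $-\hat E$. With the resulting folding, put $\Phi(x)=F(\varphi(x),\kappa)$ and $\Phi^\circ(s)=F(\varphi^\circ(s),\kappa)$. The inequality $\Gamma_F\ge-E$ reads
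\[
\ip{\Phi(x)}{\Phi^\circ(s)}+\psi(x)+\psi^\circ(s)-\kappa^2\ge\ip xs .
\]
Let $C$ be the closed convex hull of the points $(x,\Phi(x),\psi(x)-\kappa^2/2)$, $x\in\dom f$. These points form a finite union of polyhedra, so $C$ is a polyhedron. At each of them the objective in \eqref{eq:qp} equals $f(x)$. For fixed $s$, the last inequality is linear in the point, so it extends to $C$. Thus for $(x,y,\tau)\in C$ and $s\in\dom f^*$,
\[
\tfrac12\|y\|^2+\tau\ \ge\ \ip{y}{\Phi^\circ(s)}-\tfrac12\|\Phi^\circ(s)\|^2+\tau\ \ge\ \ip xs-f^*(s).
\]
Taking the supremum over $s$ proves \eqref{eq:qp}.
\end{proof}

\subsection{$\Prox_f(\cdot)$ and its HS-Jacobian}

A symmetric matrix with spectrum in $[0,1]$ is a compression of an orthogonal projection, by Naimark's dilation theorem. The following nonlinear analogue needs no condition on $f$.

\begin{theorem}\label{thm:prox}
For every proper convex PLQ function $f$ and every $\rho>1$, there is a polyhedron $C\subseteq\R^n\times\R^N$ such that
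\[
\Prox_f(a)=B\,\Pi_C(B^Ta),\quad\forall a\in\R^n,\qquad\text{where }B=\rho\,[\,I_n\ \ 0\,].
\]
\end{theorem}

\begin{proof}
Let $g=f+\frac12(1-\rho^{-2})\|\cdot\|^2$. For each piece $P$ of $g$, the function $2t^2g(x/t)+\kappa t^2$ extends to a quadratic form on the span of $\hat P$. By strong convexity, this form is positive definite for large $\kappa$. The extensions agree where $t=0$, because $g$ is $O(v)$-Lipschitz on the part of its domain within distance $v$ of the origin. By Proposition \ref{prop:glue}, $g=\frac12\|\varphi\|^2-\kappa/2$ for a PA map $\varphi$.

Theorem \ref{thm:qp} now gives a polyhedron $C_0$ such that $g(x)$ equals $\min\{\frac12\|y\|^2\mid(x,y)\in C_0\}$ up to a constant. Therefore $\Prox_f(a)$ is the $x$-part of the minimizer of $\frac12\|x/\rho-\rho a\|^2+\frac12\|y\|^2$ over $C_0$. Take $C=\{(x/\rho,y)\mid(x,y)\in C_0\}$.
\end{proof}

\begin{remark}
The route taken in \cite{lsty} for the exclusive lasso thus exists for every PLQ regularizer. The set $B\,\partial_{\rm HS}\Pi_C(B^Ta)B^T$ consists of positive semidefinite matrices, and by \cite[Lemma 2.1]{hansun}, $\Prox_f$ is strongly semismooth with respect to it. The value $\rho=1$ cannot be allowed. It would make $f$ a constant plus a sum of squares of PA functions, which fails for $f(x)=|x|$.
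\end{remark}

\subsection{Universality of the exclusive lasso}

\begin{theorem}\label{thm:el}
Let $f$ be the square of a norm on $\R^n$. Suppose that $f$ is PLQ, and is strictly convex or differentiable. Then there are a partition $\mathcal G$ and matrices $A,B$ such that
\[
f(x)=\min_\xi\{\Delta^{\mathcal G}(\xi)\mid A\xi=Bx\},\qquad\forall x\in\R^n .
\]
\end{theorem}

\begin{proof}
If $f$ is strictly convex, it is piecewise positive definite. Proposition \ref{prop:glue}, with $x$ glued to $-x$, gives an even PL map $\varphi$ with $f=\frac12\|\varphi\|^2$. If $f$ is differentiable, apply this to the strictly convex function $f^*$ and compose with $\nabla f$, using $f=f^*\circ\nabla f$. In both cases $\psi=0$ and $\psi^\circ=0$, so $E$ is bilinear on products of cones.

By \eqref{eq:slack} and Proposition \ref{prop:fold}, there is a folding with $\ip{F\varphi(x)}{F\varphi^\circ(s)}\ge\ip xs$. Let $\Phi$ and $\Phi^\circ$ be the entrywise absolute values of $F\varphi$ and $F\varphi^\circ$. Since $\Phi$ is even,
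\[
\ip{\Phi(x)}{\Phi^\circ(s)}\ge|\ip xs|,\qquad f=\tfrac12\|\Phi\|^2,\qquad f^*=\tfrac12\|\Phi^\circ\|^2 .
\]
Let $v_1,\dots,v_k$ generate the cones on which $\Phi$ is linear. If $x=\sum_j\lambda_jv_j$ and $y=\sum_j|\lambda_j|\Phi(v_j)$, then $\ip y{\Phi^\circ(s)}\ge\ip xs$ for all $s$. As in the proof of Theorem \ref{thm:qp}, this gives $\frac12\|y\|^2\ge f(x)$. Equality holds when $\lambda\ge0$ is supported on the generators of one cone.

Finally, $\frac12\|y\|^2=\sum_i(\sum_j|\xi_{ij}|)^2$, where $\xi_{ij}=\Phi_i(v_j)\lambda_j/\sqrt2$. This is $\Delta^{\mathcal G}(\xi)$ with one group for each $i$. As $\lambda$ varies, $(x,\xi)$ runs over a linear subspace, which we write as $A\xi=Bx$.
\end{proof}

\section{Operators with no monotone lifting}\label{sec:ex}

Both obstructions in Theorem \ref{thm:main} occur for simple nonsymmetric operators in the plane. Let $w_\pm:\R\to\R_+$ be PA with slopes in $[-1,1]$, and define
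\[
T(x)=x+\{0\}\times
\begin{cases}
\{2w_+(x_1)\},&x_2>0,\\
[-2w_-(x_1),\,2w_+(x_1)],&x_2=0,\\
\{-2w_-(x_1)\},&x_2<0.
\end{cases}
\]
The inclusion $a\in x+T(x)$ has a unique solution, which is PA in $a$. For a displacement $(\delta_1,\delta_2)$ of $x$ within a piece, $q$ equals $\delta_1^2+\delta_2^2\pm2w_\pm'\delta_1\delta_2$ off the axis and $\delta_1^2$ on it. Both are nonnegative, so $a\mapsto x-s$ is nonexpansive and $T$ is maximal monotone. We take $w_-(\alpha)=|\alpha|$. The links over the lower half-plane then follow the level sets of $\|x\|_1$, and all points of $G$ over one point of the axis are linked.

\subsection{Unbounded chains}

Let $w_+(\alpha)=|\alpha-1|$. The upper links follow the level sets of $|x_1-1|+x_2$. Chains therefore lead from $(\alpha,0)$ to $(-\alpha,0)$ and on to $(\alpha+2,0)$. Each link changes $\|x\|_1$ by at most $2$, so reaching $(2k,0)$ from the origin takes at least $k$ links. Thus (C1) fails, and $T$ has no monotone lifting.

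Its reflected resolvent $W:x+s\mapsto x-s$ is not a reflection product either. Otherwise, complete each affine factor to an isometry by extra outputs, and collect these outputs in a PA map $2\varphi$. Then $(W,2\varphi)$ is isometric on each piece, which gives \eqref{eq:sos}. So the strict inequality in Theorem \ref{thm:product} is needed.

\subsection{Circulation at infinity}

Let $w_+(\alpha)=\max\{|\alpha-1|,1\}$. Now $q$ is positive definite on the piece over $[0,2]\times\R_+$, and no chain with $t=1$ crosses that piece. Each such chain lies over a polygonal line with at most four edges. Each chain with $t=0$ lies over a level set of $\|x\|_1$. Hence (C1) holds.

On the upper right and upper left pieces, $q$ equals $\|x\|_1^2-2x_2$ and $\|x\|_1^2+2x_2$, respectively. Over the closed lower half-plane it equals $\|x\|_1^2$. The weight of a link is the increment of the linear term. The closed chain at infinity over $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$ therefore has weight $-2-2=-4$. Thus (C2) fails, and it does not follow from (C1).

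\section{Conclusion}

We have characterized the piecewise polyhedral maximal monotone operators that are projections of monotone LCPs. Not every operator is one, but an arbitrarily small proximal term removes both obstructions. In particular, a QP reformulation of the proximal mapping, known for the exclusive lasso, exists for every convex PLQ regularizer. Our proofs use compactness and give no useful bound on the number of added variables. It remains to find which operators have small liftings.

\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:quot}}\label{app:quot}

We use induction on $k=\dim S$, the case $k=0$ being trivial. Since the classes are finite, the relation is the union of the graphs of finitely many injective linear maps $\gamma_i$ defined on polyhedral cones $K_i$. Extend each $\gamma_i$ linearly to the ambient space. Let $S_0$ consist of the lexicographically least points of the classes.

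Consider the arrangement formed by the coordinate hyperplanes, the hyperplanes defining the $K_i$, and the zero sets of the nonzero coordinate functions of all $\gamma_i-\gamma_j$ and $\gamma_i-I$. Then $S_0$ is a union of relatively open cells. Each cell is contained in or disjoint from each $K_i$, and on it any two of the maps agree everywhere or nowhere. Hence the distinct sets $\gamma_i(\omega)$, for cells $\omega\subseteq S_0\cap K_i$, partition $S$. Call them tiles.

Let $S'$ be the union of the classes that meet the closure of a tile of dimension less than $k$, or the relative boundary of a tile of dimension $k$. This is a conic set of dimension less than $k$. By induction, $\pi$ and $\chi$ can be defined on $S'$.

Let $\omega\subseteq S_0$ be a cell of dimension $k$. Triangulate $\bar\omega$ by a simplicial fan such that $\bar\omega\cap S'$ is a subfan, on whose cones $\pi$ and $\chi$ are linear. After one barycentric subdivision, any cone whose rays all lie in $S'$ is contained in $S'$. Let $\lambda_l$ be the coordinate functions of the fan. Extend $\pi$ and $\chi$ linearly over its cones, with value zero on the rays outside $S'$. Then append to $\pi$ the new coordinates
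\[
\min\{\lambda_l,\lambda_j\},\qquad\text{for all rays $l$ and all rays $j$ outside }S'.
\]
They vanish on $\bar\omega\cap S'$, and we set them to zero on $S'$ and on the other cells.

For $a\in\bar\omega\setminus S'$, the new coordinates do not all vanish. They determine the smallest cone of the fan containing $a$, as well as the coefficients of its rays outside $S'$. The remaining part of $a$ lies in a known cone of $S'$. On that cone the old $\pi$ is linear with finite fibers, hence injective. So $\pi(a)$ determines $a$.

Finally, for $a\in\bar\omega$ and $\omega\subseteq K_i$, put
\[
\pi(\gamma_ia)=\pi(a),\qquad\chi(\gamma_ia)=\chi(a)+c(\gamma_ia,a).
\]
The closed tiles of dimension $k$ and the set $S'$ cover $S$. They overlap only inside $S'$, where all definitions agree with the inductive ones. Thus $\pi$ and $\chi$ are PL, and the fibers of $\pi$ are the classes. The cocycle identity gives $c(a,a')=\chi(a)-\chi(a')$. \qed

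\section{Proof of Proposition \ref{prop:hom}}\label{app:hom}

We use the following variant of the Finsler--Debreu lemma \cite{debreu}. For a quadratic form $p$, we write $p(\cdot,\cdot)$ for its symmetric bilinear form.

\begin{lemma}\label{lem:finsler}
Let $K$ be a polyhedral cone and $\ell$ a linear form. Suppose that $p\ge0$ on $K\cap\ker\ell$, and that $p(w,\cdot)\ge0$ on $K$ for every zero $w$ of $p$ in $K\cap\ker\ell$. Then $p+\mu\ell^2\ge0$ on $K$ for all large $\mu$.
\end{lemma}

\begin{proof}
Using generators, we may assume $K=\R^m_+$. Suppose that, along a sequence $\mu\to\infty$, the minimum of $p+\mu\ell^2$ over the unit simplex is $\nu_\mu<0$, attained at $w_\mu$. We may assume that all $w_\mu$ have the same support and that $w_\mu\to w$. Then $\ell(w)=0$ and $p(w)\le0$, so $p(w)=0$. Optimality gives $p(w_\mu,e_i)+\mu\ell(w_\mu)\ell(e_i)=\nu_\mu$ for $i$ in the support. Averaging with the weights $w_i$ gives $\nu_\mu=p(w,w_\mu)\ge0$, a contradiction.
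\end{proof}

It suffices to treat one polyhedron $P$ on which $\varphi,\psi$ are affine and one polyhedron $P'$ on which $\varphi^\circ,\psi^\circ$ are affine. We apply the lemma to
\[
K=\hat P\times\hat P',\qquad\ell=t-t',\qquad p(\xi,\eta)=\hat E(\xi,\eta)+\tfrac\theta2\|\hat\varphi(\xi)-\hat\varphi^\circ(\eta)\|^2 ,
\]
where $p$ is a quadratic form in the pair $(\xi,\eta)$. By \eqref{eq:slack} and continuity, $p\ge0$ on $K\cap\ker\ell$. Let $(\xi_0,\eta_0)$ be a zero in this set. It is enough to show that
\begin{equation}\label{eq:kkt}
\hat\varphi(\xi_0)=\hat\varphi^\circ(\eta_0),\qquad\hat E(\cdot,\eta_0)\ge0\text{ on }\hat P,\qquad\hat E(\xi_0,\cdot)\ge0\text{ on }\hat P'.
\end{equation}
By symmetry, we only prove the first two statements.

\emph{Case 1: $t=t'>0$.} After scaling, $\xi_0=(x_0,1)$ and $\eta_0=(s_0,1)$. By \eqref{eq:slack}, $D$, $h$ and $E$ all vanish at $(x_0,s_0)$. On $P$, the affine function $E(\cdot,s_0)$ is at least $-\frac12\|\varphi(\cdot)-\varphi(x_0)\|^2$. Its directional derivatives at $x_0$ into $P$ are thus nonnegative, so it is nonnegative on $P$.

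\emph{Case 2: $\xi_0=(d,0)$ and $\eta_0=(e,0)$.} Let $x\in P$ and $s\in P'$. The value of $p$ at $((x+vd,1),(s+ve,1))$ is $O(v)$ as $v\to\infty$. By \eqref{eq:slack} and \eqref{eq:carlier}, both $\|h(x+vd,s+ve)\|$ and the distance from $(x+vd,s+ve)$ to $G$ are $O(\sqrt v)$. The first bound gives $\hat\varphi(\xi_0)=\hat\varphi^\circ(\eta_0)$, and hence $\hat E(\xi_0,\eta_0)=0$.

Cover $G$ by finitely many polyhedra on which $\varphi,\psi,\varphi^\circ,\psi^\circ$ are all affine. The second bound shows that $(d,e)$ is a recession direction of one of them. Let $(x_0,s_0)$ be a point of that polyhedron. By \eqref{eq:seg} and the equality case of \eqref{eq:short}, $E(x_0+vd,s_0)=0$ for $v\ge0$. So $\hat E(\xi_0,(s_0,1))=0$. For $x\in P$ and $v\ge0$ we now have
\[
E(x,s_0)+v\hat E((x,1),\eta_0)=E(x+vd,s_0+ve)\ge-\tfrac12\|h(x,s_0)\|^2 .
\]
Letting $v\to\infty$ gives $\hat E((x,1),\eta_0)\ge0$. This proves \eqref{eq:kkt}, and the proposition follows with $\kappa^2=2\mu/\theta$. \qed

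\section{Proof of Proposition \ref{prop:fold}}\label{app:fold}

\emph{Step 1: combining foldings.} Fix $\theta_1\in(\theta,1)$, and let $F_1,\dots,F_k$ be foldings of $V$. The maps $\tilde F_i=(\sqrt{\theta_1}F_i,\sqrt{1-\theta_1}\,I)$ are injective foldings. Take their target spaces $V_i$ orthogonal to $V$ and to each other. Identifying each $u\in V$ with all the points $\tilde F_iu$ defines a finite gluing of $V\cup V_1\cup\dots\cup V_k$. Proposition \ref{prop:glue} with $Q=\|\cdot\|^2$ gives a map $\Phi$ that is a folding on each of these spaces. Then $F:=\Phi|_V=\Phi\circ\tilde F_i$ satisfies
\[
\Gamma_F\ge\Gamma_{\tilde F_i}=\theta_1\Gamma_{F_i},\qquad i=1,\dots,k.
\]
The forms $H_j/\theta_1$ satisfy the hypothesis with the constant $\theta/\theta_1<1$. So finitely many requirements can be met together, provided each can be met separately for these scaled forms.

\emph{Step 2: reduction to cones in $V$.} Fix $j$ and drop it from the notation. For fixed $\eta$, maximize $H(\xi,\eta)$ over $\xi\in K$ with $U\xi$ prescribed. In terms of generators of $K$, this is a linear program with a finite value. It has an optimal solution that uses only generators with linearly independent images under $U$. The same argument then applies to $\eta$. So it suffices to treat finitely many pairs of subcones on which $U$ and $U'$ are injective. By Step 1, we may assume that there is a single pair $K,K'\subseteq V$ and that $U=U'=I$.

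\emph{Step 3: induction on $\dim V$.} We prove this case for all $\theta<1$ at once, dimension zero being trivial. Put $H_1=H/\theta_1$ and $\theta_2=\theta/\theta_1$. Both $\Gamma_F$ and $H_1$ are positively homogeneous in each argument. By compactness and Step 1, it suffices to find, for unit vectors $u_0\in K$ and $v_0\in K'$, a folding with $\Gamma_F\ge H_1$ on a neighborhood of $(u_0,v_0)$ in $K\times K'$.

Suppose first that $H_1(u_0,v_0)<\frac12\|u_0-v_0\|^2$. Fold $V$ across the hyperplane $(u_0-v_0)^\perp$, or take $F=I$ if $u_0=v_0$. Then $Fu_0=Fv_0$, so $\Gamma_F(u_0,v_0)=\frac12\|u_0-v_0\|^2$. Continuity gives the neighborhood.

Otherwise the hypothesis forces $u_0=v_0=:w$ and $H_1(w,w)=0$. The points of $K$ near $w$ are positive multiples of $w+a$ with small $a\in Z:=(K+\R w)\cap w^\perp$. Conversely, for $a\in Z$ we have $w+\tau a\in K$ for small $\tau>0$. Define $Z'$ from $K'$ in the same way. With $\alpha(a)=-H_1(a,w)$ and $\beta(b)=-H_1(w,b)$, the hypothesis gives
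\[
-\tau\alpha(a)-\tau\beta(b)+\tau^2H_1(a,b)\le\tfrac{\theta_2}2\tau^2\|a-b\|^2
\]
for $(a,b)\in Z\times Z'$ and small $\tau>0$. Hence $\alpha\ge0$ on $Z$ and $\beta\ge0$ on $Z'$. Also $H_1(a,b)\le\frac{\theta_2}2\|a-b\|^2$ on $Z_0\times Z_0'$, where $Z_0=Z\cap\ker\alpha$ and $Z_0'=Z'\cap\ker\beta$.

By induction, there is a folding $F_0$ of $w^\perp$ with $J:=\Gamma_{F_0}-H_1\ge0$ on $Z_0\times Z_0'$. The function $J$ is $O(\|b\|)$-Lipschitz in $a$ and $O(\|a\|)$-Lipschitz in $b$. By Hoffman's bound \cite{hoffman}, ${\rm dist}(a,Z_0)=O(\alpha(a))$ on $Z$ and ${\rm dist}(b,Z_0')=O(\beta(b))$ on $Z'$. Projecting $a$ and $b$ onto these cones, we find a constant $c_0$ with
\[
J(a,b)\ge-c_0\big(\alpha(a)\|b\|+\|a\|\beta(b)\big)\quad\text{on }Z\times Z'.
\]
For the folding $F(tw+a):=(t,F_0a)$ it follows that
\[
(\Gamma_F-H_1)(w+a,w+b)=J(a,b)+\alpha(a)+\beta(b)\ge0
\]
whenever $\|a\|,\|b\|\le1/c_0$. This gives the required neighborhood. \qed

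\end{document}
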